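# A Short Proof for Smoothed Adversarial Linear Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Linear Contextual Bandits with Knapsacks (LinCBwK), each arm yields a reward and uses $d$ limited resources, all with means linear in the arm's context. Sivakumar, Zuo and Banerjee (2022) showed that a greedy algorithm is $O(d\log T)$-competitive when an adaptive adversary chooses the contexts and Gaussian noise perturbs them. Their additive error is of order $\sqrt T$ and is governed by a Gaussian width. We give a short, self-contained proof of this guarantee, with the same ratio and the same additive error, by simplifying the greedy algorithm. All resources carry one price, proportional to the estimated reward collected so far, so the knapsack argument becomes a telescoping sum. The parameters are estimated with decorrelating weights, for which one identity controls both bias and noise. The proof needs no dual learner, estimate of the optimum, restricted eigenvalue bound or chaining.

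## 1. Introduction

A learner in a contextual bandit problem usually has to explore. Kannan et al. (2018) showed that a small Gaussian perturbation of the contexts can do this work, so that it suffices to play the arm that currently looks best. Sivakumar et al. (2020) extended the result to structured parameters, such as sparse ones.

Budgets add a second difficulty: resources spent now are unavailable for better contexts later. With stochastic contexts, additive regret bounds are still possible (Agrawal & Devanur, 2016). Against an adversary one must settle for a logarithmic competitive ratio (Immorlica et al., 2019).

**Smoothed Adversarial LinCBwK.** The main result of Sivakumar et al. (2022), their Theorem 3, combines the two settings. There are $K$ arms, $d$ resources with budget $B=\Omega(T^{3/4})$ each, and perturbations of variance $\sigma^2$. A greedy algorithm earns, with probability at least $1-6\delta$,

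$$\mathrm{REW}\ \ge\ \frac{\mathrm{OPT}}{16d\lceil\log T\rceil}-O\!\left(\Big(\frac{\mathrm{OPT}}{B}+1\Big)R(T)\right),\qquad R(T)=\frac{\big(w+\sqrt{\log(Td/\delta)}\big)\,\beta\sqrt T\log K}{\sigma}. \tag{1}$$

Here OPT is the best reward in hindsight, $\beta$ bounds the norms of the contexts, and $w$ is the Gaussian width associated with the structure of the parameters. We prove (1) for every $B>0$, with probability at least $1-4\delta$.

**The Algorithm.** We keep the original form of arm selection: maximize estimated reward minus priced estimated consumption, and abstain below a threshold. We change how the price and the estimates are computed. Thus we prove the same guarantee, in the same model and with the same inputs, for a simpler greedy algorithm. We do not re-analyze Algorithm 5 of the original paper.

**Comparison with Prior Work.** Table 1 compares the two proofs. Our only outside tools are Azuma's inequality, Gaussian concentration and a net of the sphere.

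*Table 1. Ingredients of the two proofs of (1).*

| Task | Sivakumar et al. (2022) | This paper |
|---|---|---|
| Scale of the price | A linear program each round, its error bound from Agrawal & Devanur (2016), restarts when its value doubles | A running sum |
| Balancing resources | Online mirror descent, a budget for each restart | Not needed |
| Random plays | Warm start and exploration rounds | None |
| Diversity of played contexts | Variances of Gaussian order statistics | Translation of one Gaussian |
| Estimation error | Imported from Sivakumar et al. (2020): restricted eigenvalues, generic chaining | Proved from identity (6) |

Sarkar & Sinha (2026) give a compact analysis of constrained bandits with adversarial contexts. It explores at random, allows the budget to be exceeded, and yields bounds in expectation that grow with $\sqrt K$, so it does not give (1). Kesselheim & Singla (2020) improve the dependence on $d$ in the problem without contexts, which we do not attempt here.

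Our ingredients have clear precedents. Accepting an item when its gain exceeds a fixed fraction of the value already collected is the rule of Kuhnle (2020) for streaming submodular maximization. It is related to the exponential prices of Awerbuch et al. (1993) and Buchbinder & Naor (2009). The estimator's weights, and the analysis by a contracting bias and a telescoping variance, are the W-decorrelation method of Deshpande et al. (2018). We iterate that method with a projection, over epochs of doubling length as in Sivakumar et al. (2020). Our contribution is to combine these ideas with a direct diversity argument into a short proof of (1).

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\log$ is the natural logarithm. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

## 2. Smoothed LinCBwK

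Let $T,K\ge2$, $0<\delta\le1/6$ and $0<\sigma\le1$. This includes the choice $\sigma^2=1/m$ of the original paper. The unknown parameters are unit vectors in $\mathbb R^m$: $\theta_0$ for the reward and $\theta_1,\dots,\theta_d$ for the resources.

In round $t$, an adversary who knows the past picks $\nu_t(a)$ in the unit ball for each $a\in[K]$. The learner sees
$$x_t(a)=\nu_t(a)+g_t(a),$$
where the $g_t(a)\sim\mathcal N(0,\sigma^2I)$ are fresh and independent. It either takes the no-op, which earns and consumes nothing, or *plays* an arm $a_t$. A play reveals
$$y_{t,j}=\langle x_t(a_t),\theta_j\rangle+\eta_{t,j},\qquad j=0,\dots,d,$$
where $y_{t,0}$ is the reward and the other $y_{t,j}$ are the consumptions. The noise is sub-Gaussian: given the past and the current contexts, $\mathbb E e^{s\eta_{t,j}}\le e^{s^2/2}$ for all real $s$. Any other constant noise level only changes constants.

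**Structure.** For a norm $J$, let
$$\Theta_j=\{\theta: J(\theta)\le J(\theta_j),\ \|\theta\|\le1\},\qquad A_j=\operatorname{cone}\{\Delta:J(\theta_j+\Delta)\le J(\theta_j)\}\cap S^{m-1}.$$
Put $w=\max_jw(A_j)$, where $w(A)=\mathbb E\sup_{u\in A}\langle u,g\rangle$ for $g\sim\mathcal N(0,I)$.

The original algorithm uses $J(\theta_j)$ in its estimator and $w,\sigma,\beta$ in its no-op threshold. We take the same inputs. Here $\beta$ is any number such that, with probability at least $1-\delta$, all contexts have norm at most $\beta$. For example, $\beta=1+\sigma\sqrt m+\sigma\sqrt{2\log(TK/\delta)}$ always works.

**Benchmark.** Write $r_t(a)=\langle x_t(a),\theta_0\rangle$ for the mean reward and $c_t(a)=\sum_{j=1}^d\langle x_t(a),\theta_j\rangle$ for the total mean consumption. REW is the sum of $r_t(a_t)$ over the plays. OPT is the maximum of $\sum_{t,a}p_t(a)r_t(a)$ subject to
$$p_t(a)\ge0,\qquad \sum_ap_t(a)\le1,\qquad \sum_{t,a}p_t(a)\langle x_t(a),\theta_j\rangle\le B\quad(j\in[d]).$$
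This covers all static and dynamic policies on the realized contexts.

**Nonnegative consumption.** The original model stipulates nonnegative rewards and consumptions. We need only the consequence
$$\langle x_t(a),\theta_j\rangle\ge0\qquad\text{for all } t\in[T],\ a\in[K],\ j\in[d]. \tag{N}$$
Gaussian tails prevent (N) from holding with probability exactly one. We therefore treat it as a property of the realized contexts and never condition on it. It holds with probability at least $1-\delta$ if, for example, all $\langle\nu_t(a),\theta_j\rangle\ge\sigma\sqrt{2\log(TKd/\delta)}$. The original proof also uses nonnegativity, in its inequality (77), and Appendix D shows that (1) is false without it.

## 3. Greedy Algorithm

### 3.1. The Algorithm

The plays are grouped into epochs $k=0,\dots,\lfloor\log_2T\rfloor$. Epoch $k$ ends once it contains $n_k=2^k$ plays. Set
$$L=\log\frac{4Td}{\delta},\qquad \ell=\log_2(1+T),\qquad \rho=\min\Big\{\beta,\ 1+\sqrt{2(L+\log K)}\Big\},$$
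$$h_k=\log\frac{2KT}{n_k},\qquad \tau_k=\frac{\sigma}{\sqrt{32h_k}},\qquad \gamma_k=\frac{n_k\tau_k^2}{200},\qquad \varepsilon_k=\frac{1000\,(w+\beta+\sqrt L)}{\sqrt{\gamma_k}}.$$
In epoch $k$, the parameter errors will be at most $\varepsilon_k$ and the prediction errors at most $\rho\varepsilon_k$. All errors are charged to
$$U=\beta+\sqrt{2TL}+\rho\sum_kn_k\varepsilon_k .$$
We have not optimized the numerical constants.

**Algorithm 1.** If $B<8d\ell U$, always take the no-op. Otherwise start with $Y_0=3U$ and estimates $\hat\theta_j=0$. At the start of each epoch, set $P=I$. In a round $t$ of epoch $k$:

1. **Arm selection.** Put $\zeta_t=\rho\varepsilon_k$ and
$$Z_t=\frac{2\ell}{B}\,Y_{t-1},\qquad \tilde r_t(a)=\langle x_t(a),\hat\theta_0\rangle+\zeta_t,\qquad \tilde c_t(a)=\sum_{j=1}^d\langle x_t(a),\hat\theta_j\rangle-d\zeta_t .$$
Let $a_t$ be the first arm maximizing the *score* $\tilde r_t(a)-Z_t\tilde c_t(a)$. Play it if its score is nonnegative, and take the no-op otherwise.

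2. **Price update.** Set $Y_t=Y_{t-1}+\tilde r_t(a_t)_+$ after a play, and $Y_t=Y_{t-1}$ after a no-op.

3. **Estimation.** After a play, with $x_t=x_t(a_t)$, set
$$z_t=\frac{Px_t}{\gamma_k+\|x_t\|^2},\qquad P\leftarrow P-z_tx_t^\top .$$
If this play ends the epoch, replace each $\hat\theta_j$ by the Euclidean projection onto $\Theta_j$ of
$$\hat\theta_j+\sum_{s}z_s\big(y_{s,j}-\langle x_s,\hat\theta_j\rangle\big), \tag{2}$$
where $s$ runs over the plays of the epoch.

The correction $\zeta_t$ is the same for all arms. The choice among arms is therefore purely greedy, and $\zeta_t$ only moves the no-op threshold. We let the algorithm run for all $T$ rounds and show that it stays within budget, so a forced stop would never be triggered.

### 3.2. Reward from the Greedy Algorithm

Spending one unit of resource multiplies $Y$ by at least about $1+2\ell/B$. Since $Y$ can grow only by a factor $1+T$, the budget lasts. On the other hand, the benchmark's whole budget $dB$ is worth just $2d\ell Y_T$ at the final price. The next theorem, which is deterministic, makes these two observations precise.

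**Theorem 1.** *Let $B\ge8d\ell U$. Consider a run on which (N) holds and, for all $t$, $a$ and $j=0,\dots,d$, the estimates in use in round $t$ satisfy*
$$\|x_t(a)\|\le\beta,\qquad |\langle x_t(a),\hat\theta_j-\theta_j\rangle|\le\zeta_t. \tag{3}$$
*Then*
$$\sum_{\text{plays}}c_t(a_t)<B-U\qquad\text{and}\qquad \mathrm{REW}\ge\frac{\mathrm{OPT}}{6d\ell}-5U .$$

## 4. Smoothed Adversarial LinCBwK

### 4.1. Estimation Error

Smoothing is needed only to establish (3). This step makes no assumption on signs.

**Theorem 2.** *If $B\ge8d\ell U$, then (3) holds with probability at least $1-3\delta$.*

### 4.2. Regret Analysis

Theorems 1 and 2 and the estimate $U=O(R(T))$ give the main result.

**Theorem 3.** *For every $B>0$ and every adaptive adversary, the following holds with probability at least $1-4\delta$. If consumptions are nonnegative as in (N), then Algorithm 1 exceeds no budget and*
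$$\mathrm{REW}\ \ge\ \frac{\mathrm{OPT}}{16d\lceil\log T\rceil}-O\!\left(\Big(\frac{\mathrm{OPT}}{B}+1\Big)R(T)\right).$$
*The same bound holds for the sum of the observed rewards.*

When $\sigma^2=\Omega(1/m)$, the value of $\beta$ given in Section 2 has $\beta/\sigma=\tilde O(\sqrt m)$. Standard width bounds (Chandrasekaran et al., 2012) then recover the two special cases of the original paper.

**Corollary 1.** *Let $\sigma^2=\Omega(1/m)$. The additive term in Theorem 3 is*

- *$\tilde O\big((\mathrm{OPT}/B+1)\,m\sqrt T\big)$ for $J=\|\cdot\|_2$, where $w\le\sqrt m$;*
- *$\tilde O\big((\mathrm{OPT}/B+1)\sqrt{smT}\big)$ for $J=\|\cdot\|_1$ and $s$-sparse parameters, where $w=O(\sqrt{s\log 2m})$.*

## 5. Conclusion

The guarantee for smoothed adversarial LinCBwK splits into two independent facts. A price proportional to the accumulated reward is $O(d\log T)$-competitive whenever predictions are accurate. A greedy rule with an affine score and a threshold produces accurate predictions on smoothed contexts. The second fact does not depend on how prices are chosen, so it can be reused with other allocation rules.

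## A. Concentration Inequalities

We use three textbook facts (Boucheron et al., 2013; Vershynin, 2018).

- **Azuma.** If $\eta_1,\dots,\eta_T$ are conditionally sub-Gaussian as in Section 2, then $\max_t|\sum_{s\le t}\eta_s|\le\sqrt{2TL}$ with probability at least $1-2e^{-L}$.
- **Gaussian concentration.** If $f$ is 1-Lipschitz and $g\sim\mathcal N(0,I)$, then $\mathbb Ee^{sf(g)}\le e^{s\mathbb Ef(g)+s^2/2}$.
- **Nets.** There is a set of at most $5^m$ unit vectors $u$ such that $\|P\|\le2\max_u\|P^\top u\|$ for every $m\times m$ matrix $P$.

Up to its constant, the next lemma also follows from the sub-Gaussian comparison theorem (van Handel, 2025; Song & Talagrand, 2026). For martingales, the classical device of replacing one increment at a time gives a direct proof; compare Davis & Power (2026).

**Lemma 1.** *Let $(\mathcal F_t)$ be a filtration. Let $z_t\in\mathbb R^m$ be $\mathcal F_t$-measurable, with $\sum_{t\le T}z_tz_t^\top\preceq I$. Let $\eta_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[e^{s\eta_t}\mid\mathcal F_t]\le e^{s^2/2}$ for all $s$. For any nonempty $A\subseteq S^{m-1}$, with probability at least $1-e^{-L}$,*
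$$\sup_{u\in A}\Big\langle u,\sum_t\eta_tz_t\Big\rangle\le250\big(w(A)+\sqrt{2L}\big).$$

*Proof:* Let $c=250$. Take $G\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I)$, independent of each other and of everything else. For $b\ge0$, the inequality $y_+\le e^{(b+1)y}$ gives
$$\mathbb E[(\pm\eta_t-b)_+\mid\mathcal F_t]\le e^{(1-b^2)/2}\le\frac{c}{\sqrt{2\pi}}\,e^{-4-b^2/c^2}\le c\,\mathbb P\Big(1\le G-\frac bc\le2\Big)\le\mathbb E(cG-b)_+ .$$
Both $\eta_t$ and $G$ are centered. Every convex $\psi:\mathbb R\to\mathbb R$ is an affine function plus a nonnegative mixture of the functions $(\pm y-b)_+$ with $b\ge0$. Hence $\mathbb E[\psi(\eta_t)\mid\mathcal F_t]\le\mathbb E\psi(cG)$.

Put $S_t=c^{-1}\sum_{s\le t}\eta_sz_s$ and $Q_t=I-\sum_{s\le t}z_sz_s^\top\succeq0$. For convex $F:\mathbb R^m\to[0,\infty)$,
$$\mathbb EF(S_t+Q_t^{1/2}g)\le\mathbb EF(S_{t-1}+Gz_t+Q_t^{1/2}g)=\mathbb EF(S_{t-1}+Q_{t-1}^{1/2}g).$$
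The inequality is the scalar comparison, applied given $\mathcal F_t$ and $g$. The equality holds because $Gz_t+Q_t^{1/2}g\sim\mathcal N(0,Q_{t-1})$ given $\mathcal F_t$. By Jensen's inequality and iteration,
$$\mathbb EF(S_T)\le\mathbb EF(S_T+Q_T^{1/2}g)\le\mathbb EF(g).$$

Take $F=e^{sf}$ with $s=\sqrt{2L}$, where $f(y)=\sup_{u\in A}\langle u,y\rangle$ is convex and 1-Lipschitz. Gaussian concentration and Markov's inequality give $\mathbb P(f(S_T)>w(A)+s)\le e^{-s^2/2}=e^{-L}$. ∎

We also record that
$$\beta^2/\sigma^2\ge m/4. \tag{4}$$
Indeed, $x=x_1(1)$ satisfies $\mathbb Ee^{-\|x\|^2/2\sigma^2}\le2^{-m/2}$. So $5/6\le\mathbb P(\|x\|\le\beta)\le e^{\beta^2/2\sigma^2}2^{-m/2}$, and (4) follows on taking logarithms.

## B. Parameter Estimation

### B.1. Diversity of the Played Contexts

**Lemma 2.** *In a round of epoch $k$, condition on the past and on the base contexts, and fix a unit vector $v$. Call a play* good *if $|\langle x_t,v\rangle|\ge\tau_k$, and* bad *otherwise. Then*
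$$\mathbb P(\text{bad play})\le2\,\mathbb P(\text{good play})+\frac{n_k}{2T}.$$

*Proof:* The score of arm $a$ has the form $\langle x_t(a),\phi\rangle+b$, where $\phi$ and $b$ are fixed by the past. Replacing $v$ by $-v$ if necessary, assume $\langle v,\phi\rangle\ge0$.

Fix $a$. Consider the perturbations $(g_t(1),\dots,g_t(K))$ for which $a$ is played, the play is bad, and $\langle g_t(a),v\rangle\le\sigma\sqrt{2h_k}$. Translate $g_t(a)$ by $2\tau_kv$. The score of $a$ does not fall and the other scores do not change. So $a$ is still played, and the play is now good. The translation multiplies the Gaussian density by
$$\exp\Big(-\frac{2\tau_k\langle g_t(a),v\rangle+2\tau_k^2}{\sigma^2}\Big)\ge e^{-1/2-1/8}>\frac12 .$$
The set we started from therefore has probability at most $2\,\mathbb P(\text{good play of }a)$. Also, $\mathbb P(\langle g_t(a),v\rangle>\sigma\sqrt{2h_k})\le e^{-h_k}=n_k/(2KT)$. Sum over $a$. ∎

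### B.2. Bias and Noise

Fix an epoch $k$ and an index $j$, and let $\Delta=\hat\theta_j-\theta_j$ be the error during the epoch. At its end $P=I-\sum_tz_tx_t^\top$, so the point (2) equals
$$\theta_j+P\Delta+\xi,\qquad \xi=\sum_t\eta_{t,j}z_t, \tag{5}$$
with sums over the plays of the epoch.

One identity controls both error terms. Suppose a play changes $P$ to $P'$, and let $u\in\mathbb R^m$. Then $P'^\top u=P^\top u-\langle z_t,u\rangle x_t$ and $\langle x_t,P^\top u\rangle=(\gamma_k+\|x_t\|^2)\langle z_t,u\rangle$. Expanding the square gives
$$\|P^\top u\|^2-\|P'^\top u\|^2=(2\gamma_k+\|x_t\|^2)\langle z_t,u\rangle^2\ \ge\ \frac{\langle x_t,P^\top u\rangle^2}{\gamma_k+\|x_t\|^2}. \tag{6}$$

Summing the equality in (6) shows that $2\gamma_k\sum_tz_tz_t^\top\preceq I$ on every run. Moreover, $z_t$ is determined before the noise of round $t$. Apply Lemma 1 to the vectors $\sqrt{2\gamma_k}\,z_t$, taking them to be zero outside the plays of the epoch. With probability at least $1-e^{-L}$,
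$$\sup_{u\in A_j}\langle u,\xi\rangle\le\varepsilon_k/4. \tag{7}$$

**Lemma 3.** *Suppose $\varepsilon_k<4$. The probability that all contexts have norm at most $\beta$ and epoch $k$ is completed with $\|P\|>1/4$ is at most $e^{-L}$.*

*Proof:* Write $n=n_k$. The hypothesis gives $\gamma_k\ge\beta^2+L$. By (4) and $\sigma\le1$, it follows that $n=6400h_k\gamma_k/\sigma^2\ge20(2m+L)$.

Fix a unit vector $u$. In each round of the epoch, apply Lemma 2 with $v$ the direction of the current $P^\top u$, or any direction if that vector is zero. Let
$$M=(5/4)^{\#\text{bad plays}}\,(1/2)^{\#\text{good plays}}.$$
In conditional expectation, each round of the epoch multiplies $M$ by
$$1+\tfrac14\mathbb P(\text{bad play})-\tfrac12\mathbb P(\text{good play})\le1+\frac{n}{8T}.$$
Other rounds leave $M$ unchanged, so $\mathbb EM\le e^{n/8}$ at time $T$. If the epoch is completed with fewer than $n/20$ good plays, then $M\ge(5/4)^n(2/5)^{n/20}\ge e^{n/8+n/20}$. By Markov's inequality, this has probability at most $e^{-n/20}$.

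By (6), $\|P^\top u\|^2$ never increases. When $\|x_t\|^2\le\beta^2\le\gamma_k$, a good play multiplies it by at most $1-\tau_k^2/(2\gamma_k)=1-100/n$. After $n/20$ good plays it is thus at most $e^{-5}<1/64$. A union bound over the net gives $\|P\|\le1/4$, except with probability $5^me^{-n/20}\le e^{-L}$. ∎

### B.3. Proof of Theorem 2

We exclude three events, each of probability at most $\delta$.

1. Some context has norm greater than $\beta$.
2. Inequality (7) fails for some $k,j$, or the event of Lemma 3 occurs for some $k$ with $\varepsilon_k<4$. This has probability at most $T(d+2)e^{-L}\le\delta$.
3. For some $t,a,j$, the current error $\Delta=\hat\theta_j-\theta_j$ has $|\langle g_t(a),\Delta\rangle|>\sqrt{2(L+\log K)}\,\|\Delta\|$. Since $\Delta$ is fixed before $g_t(a)$ is drawn and $\sigma\le1$, this has probability at most $2T(d+1)e^{-L}\le\delta$.

Outside events 1 and 3, $|\langle x_t(a),\Delta\rangle|\le\rho\|\Delta\|$. It remains to show by induction that $\|\Delta\|\le\varepsilon_k$ in epoch $k$. For $k=0$ we have $\|\Delta\|=1\le\varepsilon_0$.

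Let $\Delta'$ be the error in epoch $k+1$. Since $\gamma_{k+1}/\gamma_k=2h_k/h_{k+1}\le4$, we have $\varepsilon_{k+1}\ge\varepsilon_k/2$. So it suffices to prove $\|\Delta'\|\le\varepsilon_k/2$. This is immediate if $\Delta'=0$, and also if $\varepsilon_k\ge4$, because $\Theta_j$ lies in the unit ball.

Otherwise, recall that $\theta_j+\Delta'$ is the projection of (5) onto a convex set containing $\theta_j$. Hence $\|\Delta'\|^2\le\langle P\Delta+\xi,\Delta'\rangle$. Since $\Delta'/\|\Delta'\|\in A_j$,
$$\|\Delta'\|\le\|P\|\,\|\Delta\|+\sup_{u\in A_j}\langle u,\xi\rangle\le\frac{\varepsilon_k}4+\frac{\varepsilon_k}4 .\qquad∎$$

## C. Greedy Algorithm Analysis

*Proof of Theorem 1:* Write $\tilde r_t,\tilde c_t$ for the values at the played arm, and set both to zero in no-op rounds. By (3),
$$r_t(a)\le\tilde r_t(a)\le r_t(a)+2\zeta_t,\qquad c_t(a)-2d\zeta_t\le\tilde c_t(a)\le c_t(a). \tag{8}$$
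By definition, $\sum_{\text{plays}}\zeta_t\le U$. In every round, $\tilde r_t\ge Z_t\tilde c_t$ and $0<Z_t\le2\ell Y_T/B$. Note also that $\ell>3/2$.

**Budget.** We have $\tilde r_t\le\beta+2U\le Y_0$. Hence $(\tilde r_t)_+/Y_{t-1}\le1$ and $Y_T\le(1+T)Y_0$. Since $y\le\log_2(1+y)$ on $[0,1]$,
$$\sum_t\tilde c_t\le\frac B{2\ell}\sum_t\frac{(\tilde r_t)_+}{Y_{t-1}}\le\frac B{2\ell}\sum_t\log_2\frac{Y_t}{Y_{t-1}}\le\frac B2 .$$
By (8), $\sum_{\text{plays}}c_t(a_t)\le B/2+2dU<B-U$.

**Reward.** By (N) and (8), $(\tilde c_t)_-\le2d\zeta_t$ at each play. Therefore
$$\sum_t(\tilde r_t)_-\le\sum_tZ_t(\tilde c_t)_-\le\frac{2\ell Y_T}{B}\cdot2dU\le\frac{Y_T}2. \tag{9}$$
For every arm $a$, (8) and the greedy rule give
$$r_t(a)-Z_tc_t(a)\le\tilde r_t-Z_t\tilde c_t,$$
and the right side is nonnegative. Multiply by the benchmark's weights $p_t(a)$ and sum. The terms $p_t(a)c_t(a)$ are nonnegative and total at most $dB$, so (9) yields
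$$\mathrm{OPT}\le\sum_t(\tilde r_t-Z_t\tilde c_t)+\frac{2\ell Y_T}B\cdot dB\le\Big(\frac32+2d\ell\Big)Y_T\le3d\ell\,Y_T .$$
Finally, by (8) and (9),
$$\mathrm{REW}\ge\sum_t\tilde r_t-2U\ge(Y_T-Y_0)-\frac{Y_T}2-2U\ge\frac{\mathrm{OPT}}{6d\ell}-5U.\qquad∎$$

## D. Regret for Smoothed Adversarial LinCBwK

*Proof of Theorem 3:* We first check that $U=O(R(T))$. With $i=\lfloor\log_2T\rfloor-k$, we have $n_k\le2^{-i}T$ and $h_k\le(i+3)\log K$. So $\sum_k\sqrt{n_kh_k}=O(\sqrt{T\log K})$. Since $\rho\le\beta$ and $\rho=O(\sqrt{L\log K})$,
$$\rho\,(w+\beta+\sqrt L)\le\beta\,(w+\rho+\sqrt L)=O\big(\beta(w+\sqrt L)\sqrt{\log K}\big).$$
Multiplying these two bounds and dividing by $\sigma$ gives $\rho\sum_kn_k\varepsilon_k=O(R(T))$. The other two terms of $U$ are $O(R(T))$ by $\sigma\le1$ and (4).

As $6\ell\le16\lceil\log T\rceil$ for $T\ge2$, it now suffices to prove feasibility and
$$\mathrm{REW}\ge\frac{\mathrm{OPT}}{6d\ell}-5U\Big(\frac{\mathrm{OPT}}B+1\Big).$$
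If $B<8d\ell U$, the right side is negative, and the algorithm earns and consumes nothing.

Otherwise, (3) holds with probability at least $1-3\delta$ by Theorem 2. By Azuma's inequality, with probability at least $1-2(d+1)e^{-L}\ge1-\delta$, all partial sums of the $d+1$ noise sequences are at most $\sqrt{2TL}\le U$ in absolute value.

On these two events, and under (N), Theorem 1 gives the bound on REW. The observed reward differs from REW by at most $U$. At any time, the observed consumption of any one resource is at most $\sum_{\text{plays}}c_t(a_t)+U<B$. ∎

**Remark (nonnegativity cannot be dropped).** Take $d=1$, $K=2$, no observation noise, $m=\lceil T^{1/4}\rceil$, $\sigma^2=1/m$, $B=T^{7/8}$ and $\theta_0\perp\theta_1$. In the first $T/2$ rounds, all base contexts equal $(\theta_0+\theta_1)/\sqrt2$. Afterwards they all equal $\theta_1$ in one instance and $-\theta_1$ in another. With high probability, the perturbations change every mean by $\tilde O(T^{-1/8})$.

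To respect the budget in the first instance, a learner can play only $O(B)$ times in the first half. It behaves identically in the first half of the second instance, so it earns $\tilde O(T^{7/8})$ there. But in the second instance the late refunds give $\mathrm{OPT}=\Omega(T)$. Since $R(T)=\tilde O(T^{3/4})$, (1) would require a reward of $\Omega(T/\log T)$.
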